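# Prevalence without random testing: identification from self-selected, imperfect tests and symptom surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** People seek diagnostic tests for reasons that go unrecorded, and the tests err at poorly known rates. We show that prevalence can nevertheless be recovered without random testing, validation data, a known instrument or a parametric model. At two times, symptoms are recorded for the people tested and for a random sample that is not tested. We assume that the infected have the same symptom distribution at both times, and that testing propensity ranks symptom profiles in the same order for the infected and the uninfected. Under explicit variation conditions, prevalence, selection, sensitivity and specificity are jointly identified exactly when the two relative sampling rates and the constant function are linearly independent. If sensitivity is known, this last condition is unnecessary. With $K$ randomly generated profiles and a selection link of smoothness $s$, the identified set has width $K^{-s}$ up to a logarithmic factor. We construct an estimator and confidence interval with the optimal precision $m^{-1/2}$, where $m$ is the number of survey respondents.

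## 1. Introduction

During the COVID-19 pandemic, most information on active infections came from people who chose to be tested. Dempsey (2023) showed how little such data say by themselves. If the infected were 1.5 times as likely to be tested as others, Indiana's tests in late April 2020 were worth a simple random sample of 168 people. Random testing avoids the problem, but it is expensive and was rarely done. Surveys that only ask about symptoms are cheap and ran daily (Salomon et al., 2021).

Dempsey proposed using such surveys to reweight the case counts. His method requires external values of sensitivity and specificity. It also requires *ignorable* selection: given the recorded covariates, testing must be unrelated to infection. In Indiana, weighting lowered the estimate from 11.0% to 4.9%, while random testing gave 1.81%. Selection on unrecorded factors was left to a sensitivity analysis.

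Our first goal is to decide whether this kind of data can determine prevalence when selection is nonignorable and the test's accuracy is unknown. It can. Theorem 4.1 finds every model compatible with two waves of data and gives a necessary and sufficient condition for identification. The selection mechanism, the error rates and the symptoms of the uninfected may all change between waves in unknown ways. Theorem 4.2 treats the complementary case in which the symptoms of the uninfected do not change.

Our second goal is to measure how much information the data carry. Theorem 5.1 bounds the error in prevalence and determines, up to a logarithm, the ambiguity left by a finite questionnaire. Theorem 5.2 gives an estimator whose effective sample size is of the order of the survey size. No procedure can improve on this order.

**Remark 1 (Scope).** The results are theoretical. Indiana's public files do not record the symptoms of those tested, so we do not reanalyze them.

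### 1.1. Related work

Meng (2018) decomposed the error of a self-selected sample mean. Chen, Li and Wu (2020) corrected it with a reference survey under ignorability. Dempsey (2023) extended both to imperfect tests and repeated surveys. Without ignorability, Manski and Molinari (2021) obtain bounds, while Irons and Raftery (2021) and Nicholson et al. (2022) calibrate to random testing.

The closest data structure is that of Liu, Yuan, Li and Wu (2024), who build on Kim and Morikawa (2023). They allow nonignorable selection, but assume a linear logistic propensity, a parametric outcome model and correctly recorded outcomes.

Our selection assumption is the threshold model of Heckman (1979) and Vytlacil (2002), with no distribution specified. Nonparametric identification under selection usually rests on an instrument (Das, Newey and Vella, 2003) or on a *shadow variable*, one known to predict the outcome without affecting selection (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023). Pan and Zhang (2024) and Kim and Lee (2025) avoid both by assuming a linear outcome equation. In our argument, variation among profiles of equal propensity acts as a shadow variable. The difficulty is that one does not know which profiles these are, and a single wave cannot reveal it.

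Stable class-conditional distributions are familiar from mixture models. Alone they give only partial identification (Henry, Kitamura and Salanié, 2014), which is usually completed by assuming that some profiles occur in one class only (Roberts et al., 2022). We assume no such profiles. Tasche (2022) shows that even multiplicative selection is unidentified without further assumptions. Hui and Walter (1980) identify error rates from two tests per person, whereas we have one. González Chapela (2022) treats selection and misclassification together parametrically.

One step of our proof is a measurable separability argument of the kind used by Florens et al. (2008). The estimator borrows sample splitting (Chernozhukov et al., 2018) and balancing weights (Hirshberg and Wager, 2021).

## 2. Testing and survey data

### 2.1. What is observed

Consider waves $t=1,2$. A person has a symptom profile $X\in\mathcal X$, an infection status $Y$, a testing indicator $I$ and, if tested, a result $Y^\star$. The profile has a positive density $P_t$ with respect to a probability measure $\nu$. Define the *risk* and the *propensities* by
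$$\mu_t(x)=\mathrm{pr}_t(Y=1\mid x)\in(0,1),\qquad \pi_{yt}(x)=\mathrm{pr}_t(I=1\mid x,Y=y)>0 .$$
The prevalence is $p_t=\int\mu_tP_t\,d\nu$, and the *relative sampling rate* is $M_t=\pi_{1t}/\pi_{0t}$. The profile densities of the infected and the uninfected are $F_t=\mu_tP_t/p_t$ and $G_t=(1-\mu_t)P_t/(1-p_t)$.

The survey reveals $P_t$. Together with the case counts and the fraction tested, it reveals the rates
$$q_{yt}(x)=\mathrm{pr}_t(I=1,Y^\star=y\mid x),\qquad y=0,1.$$
A quantity is *identified* if it takes the same value in all models that satisfy the assumptions and give the same $(P_t,q_t)_{t=1,2}$.

### 2.2. Assumptions

**(A1) Imperfect testing.** The error rates $FP_t,FN_t$ do not depend on $x$, and $FP_t+FN_t<1$. Thus
$$q_t=T_tw_t,\qquad T_t=\begin{pmatrix}1-FP_t&FN_t\\ FP_t&1-FN_t\end{pmatrix},\qquad w_t=\begin{pmatrix}w_{0t}\\ w_{1t}\end{pmatrix}=\begin{pmatrix}(1-\mu_t)\pi_{0t}\\ \mu_t\pi_{1t}\end{pmatrix}. \tag{2.1}$$

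**(A2) Ordered selection.** $\pi_{1t}=H_t(\pi_{0t})$ for an unknown strictly increasing function $H_t:(0,\infty)\to(0,\infty)$.

**(A3) Stable symptoms of infection.** $F_1=F_2$. The common density is unknown.

To interpret (A2), let a person be tested when an unrecorded reluctance $V$ falls below an arbitrary function of $X$. The variable $V$ may reflect exposure, occupation or access to care. If $V$ is independent of $X$ given $Y$, with any continuous, strictly increasing distribution function in each infection group, then (A2) holds. Special cases are ignorable selection, a constant relative sampling rate, and logit or probit selection with an arbitrary function of $x$ and an additive effect of $y$.

## 3. Limits of case-count data

We first show that (A2), (A3) and the survey are each needed, even with known error rates.

**Proposition 3.1.** *Suppose (A1)–(A3) hold. Each construction below is a valid model whenever its propensities are at most one.*

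*(a) Without (A2), the data are also fitted by risks $g\mu_t$, for any constant $g\in(0,1]$.*

*(b) Without (A3), each wave is also fitted by any constant relative sampling rate $M$.*

*(c) Under (A1)–(A3), the case counts alone are also fitted by any prevalence $p_1'$. Within this family of models, a survey of $m$ people and any number of self-selected tests are together no more informative than $m$ perfect random tests.*

*Proof.* For (a), divide the entries of $w_t$ by $1-g\mu_t$ and $g\mu_t$ to obtain propensities. For (b), take the risk $w_1/(w_1+Mw_0)$ and propensities $(w_1+Mw_0)/M$ and $w_1+Mw_0$.

For (c), keep $F_1$ and $G_1$, multiply $\pi_{11}$ by $p_1/p_1'$, and multiply $\pi_{01}$ by $(1-p_1)/(1-p_1')$. Then $P_1q_1$ is unchanged. The survey can be simulated from $m$ Bernoulli$(p_1')$ variables by drawing profiles from $F_1$ or $G_1$. ∎

## 4. Identification from two waves

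### 4.1. Changing background illness

Fix a set of profiles $S$ with $\nu(S)>0$, let $X$ have law $\nu(\cdot\mid S)$, and put $U=(\pi_{01}(X),\pi_{02}(X))$. The following conditions concern the true model only. Competing models need not satisfy them.

**(V1)** Given $U$, the pair $(\mu_1(X),\mu_2(X))$ has a density that is positive on a connected open set and zero elsewhere. The set may depend on $U$.

**(V2)** The laws of $\pi_{01}(X)$ and $\pi_{02}(X)$ have no atoms.

Condition (V1) says that equally tested profiles differ in risk, and that risk at one wave does not fix risk at the other. This can occur when other illnesses change between waves. The two waves may rank profiles for testing in the same order.

**Theorem 4.1 (Identification).** *Assume (A1)–(A3), (V1) and (V2).*

*(a) Every model that satisfies (A1)–(A3) and gives the same data, marked by tildes, has $\widetilde{FP}_t=FP_t$. Moreover, almost everywhere on $S$,*
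$$\tilde\mu_t=(1-e_tM_t)\,\mu_t,\qquad 1-e_1M_1=\lambda\,(1-e_2M_2), \tag{4.1}$$
*where*
$$e_t=\frac{FN_t-\widetilde{FN}_t}{1-FP_t-\widetilde{FN}_t},\qquad \lambda=\frac{\tilde p_1/\tilde p_2}{p_1/p_2}.$$

*(b) Suppose that $1,M_1,M_2$ are linearly independent on $S$, or that $FN_1,FN_2$ are known. Then all four error rates, the growth ratio $p_2/p_1$, and the risks and propensities on $S$ are identified. If $S=\mathcal X$, so are $p_1$ and $p_2$.*

*(c) Conversely, let $S=\mathcal X$, let risks and propensities be bounded away from $0$ and $1$, let each $H_t$ have a continuous positive derivative, and let each $FN_t$ be positive and unknown. If $1,M_1,M_2$ are linearly dependent, then $(p_1,p_2)$ is not identified.*

The proof is in Appendix B. A competing model rescales risk by a factor that depends only on the rates at that wave. By (A3) the two factors are proportional, and by (V1) neither can then depend on risk. A wrong false-positive rate would force the graph of $\tilde H_t$ to contain substantial pieces of uncountably many hyperbolas, which is impossible.

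By (c), unknown sensitivity cannot be removed when selection is ignorable or the relative sampling rate is constant. By (b), it can be removed when that rate varies across profiles and its shape changes between waves. In that case self-selection itself calibrates the test.

**Example.** Let $X\in\mathbb R^3$ be $N(0,\mathrm{Id})$ among the infected and $N(v_t,\mathrm{Id})$ among the uninfected, and let $\operatorname{logit}\pi_{yt}=\alpha_t+\beta^\top x+\gamma_ty$. If $v_1,v_2,\beta$ are linearly independent, then (V1) and (V2) hold on $\mathcal X$. For $\gamma_t\neq0$, $M_t$ is a rational function of $\exp(\beta^\top x)$ with one pole, at $-\exp(-\alpha_t-\gamma_t)$. Hence everything is identified when $\gamma_1\gamma_2\ne0$ and $\alpha_1+\gamma_1\ne\alpha_2+\gamma_2$. The analyst need not know any of these functional forms.

**Remark 2 (People without symptoms).** If they form one large profile, the variation conditions fail there, and $S$ should exclude it. Theorem 4.1 still identifies the growth ratio of the *whole* population, which is the input to Dempsey's estimator of the reproduction number. It does not then identify the level. The next theorem does, under a different assumption.

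### 4.2. Stable background illness

If $G_1=G_2$, then $\mu_2$ is a function of $\mu_1$ and (V1) fails. If this stability is assumed, variation on any set $S$ is enough.

**Theorem 4.2.** *Assume (A1)–(A3) and $G_1=G_2$, for the true and the competing models. Suppose that $P_1\ne P_2$ and that, on some $S$ with $\nu(S)>0$, the law of $\pi_{01}(X)$ has no atoms and $\mu_1(X)$ has a density given $\pi_{01}(X)$. Suppose also that $M_1$ is nonconstant on $S$, or that $FP_1,FN_1$ are known. Then $p_1,p_2,F_1,G_1,FP_1,FN_1$ are identified from the two surveys and the first wave of case counts.*

Once $F_1$ and $G_1$ are known, surveys alone determine prevalence for as long as both remain stable.

## 5. Prevalence estimation from a finite questionnaire

### 5.1. Outcome-dependent weights

Put $u_t=\frac12\log(\pi_{0t}\pi_{1t})$. Under (A2) there is a 1-Lipschitz *link* $h_t$ with
$$\pi_{1t}=\exp\{u_t+h_t(u_t)\},\qquad \pi_{0t}=\exp\{u_t-h_t(u_t)\}.$$
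The data at a profile are $z=(P_t,P_tq_{0t},P_tq_{1t})_{t=1,2}\in\mathbb R^6$. A *candidate* is $\eta=(h_1,h_2,\theta)$, where $\theta=(FP_1,FN_1,FP_2,FN_2,c)$. The true value $\eta_0$ has $c=\log(p_1/p_2)$.

Fix an integer $s\ge2$ and a constant $B$. A candidate is *admissible* if:

- each link is defined on $\mathbb R$, with $|h^{(j)}|\le B$ for $0\le j<s$, with $h^{(s-1)}$ $B$-Lipschitz, and with $|h'|\le1-1/B$;
- $FP_t,FN_t\ge0$, $FP_t+FN_t\le1-1/B$ and $|c|\le B$;
- both entries of $w_t=T_t^{-1}q_t$ are at least $1/B$ at every profile.

At each wave, an admissible candidate determines the unique root $u$ of
$$w_0\exp\{-u+h(u)\}+w_1\exp\{-u-h(u)\}=1. \tag{5.1}$$
The second term is the implied risk $\mu_t(z;\eta)$. Define
$$\psi(z;\eta)=P_1\mu_1(z;\eta),\qquad r(z;\eta)=\log\frac{P_1\mu_1(z;\eta)}{P_2\mu_2(z;\eta)}-c .$$
The integral of $\psi$ is an inverse-probability weighted prevalence, with weights that depend on infection status. The residual $r$ vanishes when the candidate satisfies (A3) with the matching value of $c$.

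We use the following regularity conditions.

- **(C1)** $P_t$ is bounded above and away from zero. Risks and propensities are bounded away from $0$ and $1$.
- **(C2)** (V1) holds on $\mathcal X$ with a uniformly bounded density. Each $u_t(X)$ is supported on a compact interval $\mathcal I_t$, where its density is bounded above and away from zero.
- **(C3)** $\eta_0$ is admissible with some $B'<B$ in place of $B$.
- **(C4)** Either $1,M_1,M_2$ are linearly independent, or the $FN_t$ are known and held fixed.

The example in Section 4.1, truncated to a suitable parallelepiped, satisfies these conditions for large $B$.

### 5.2. An error bound

To model a finite questionnaire, draw $K$ profiles independently from $\nu$. Let $\nu_K$ be their empirical law and $\|\cdot\|_K$ the norm of $L^2(\nu_K)$. Keep the risks, propensities and error rates, and renormalize $P_t$ to be a density with respect to $\nu_K$. This preserves (A1)–(A3). From now on $p_t,F_t,z,\eta_0$ refer to this finite population of profiles. Put $\rho_K=(\log K/K)^s$.

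**Theorem 5.1 (Error bound and identified set).** *Assume (A1), (A2) and (C1)–(C4). There is a constant $C$ such that, with probability tending to one as $K\to\infty$, every admissible $\eta$ satisfies*
$$\Big|\int\psi(z;\eta)\,d\nu_K-p_1\Big|\le C\Big\{\|r(z;\eta)\|_K+\|\log(F_1/F_2)\|_K+\rho_K\Big\}. \tag{5.2}$$
*Under (A3), let $W_K$ be the diameter of the set of prevalences given by admissible candidates with $r=0$. Then $W_K=O_p(\rho_K)$ and $K^{-s}/W_K=O_p(1)$.*

The proof is in Appendix C. The terms in (5.2) measure the observable lack of fit, the violation of (A3), and the resolution of the questionnaire. In particular, a small violation of (A3) causes at most a proportional bias.

### 5.3. Estimation and effective sample size

At each wave we observe $m$ survey respondents and $n\ge m$ tested people, all drawn independently. The fraction of the population tested is known. Split each sample in half, and let $\hat z$ and $\check z$ be the unbiased frequency estimates of $z$ from the two halves. Put $\varepsilon=(K/m)^{1/2}\log m$. For weights $\omega\in\mathbb R^K$, write $\Phi_\omega=\psi-\omega r$.

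1. Let $\hat{\mathcal E}$ be the set of candidates that are admissible for $\hat z$ and have $\|r(\hat z;\eta)\|_K\le\varepsilon$. Choose $\hat\eta\in\hat{\mathcal E}$ using the first half only.

2. Let $\hat\omega$ minimize $\|\omega\|_K$ subject to
$$\sup_{\eta\in\hat{\mathcal E}}\Big|\int\{\Phi_\omega(\hat z;\eta)-\Phi_\omega(\hat z;\hat\eta)\}\,d\nu_K\Big|\le\frac1{\sqrt m\,\log m}. \tag{5.3}$$
These weights make all well-fitting candidates give nearly the same answer.

3. Set
$$\hat p_1=\int\big\{\Phi_{\hat\omega}(\hat z;\hat\eta)+\nabla_z\Phi_{\hat\omega}(\hat z;\hat\eta)^\top(\check z-\hat z)\big\}\,d\nu_K .$$

If a step is undefined or infeasible, the output is arbitrary. Given the first half, $\hat p_1$ is a constant plus four independent sample means. Let $\hat\sigma^2$ be the larger of $\hat p_1(1-\hat p_1)/m$ and the total variance of these means computed under $\hat z$.

**Theorem 5.2 (Root-$m$ inference).** *Assume (A1)–(A3) and (C1)–(C4). Let $K\asymp m^\kappa$, where*
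$$\frac1{2s}<\kappa<\frac{2s-2}{4s-1}.$$
*Then $\hat p_1-p_1=O_p(m^{-1/2})$. The interval $\hat p_1\pm1.96\,\hat\sigma$ has length $O_p(m^{-1/2})$ and asymptotic coverage at least 95%.*

The proof is in Appendix D. The range of $\kappa$ is nonempty for every $s\ge2$. By symmetry the theorem holds for $p_2$, so the growth ratio is estimated at the same rate.

The family in Proposition 3.1(c) remains admissible for $p_1'$ near $p_1$. The rate therefore cannot be improved locally uniformly, however large $n$ is. The effective sample size is of order $m$. For any estimator with a persistent selection bias, it stays bounded.

## 6. Discussion

Repeated symptom surveys can correct case counts for both unrecorded selection and unknown test errors. We close with three points about the use of this result.

### Random sampling versus random testing

Proposition 3.1(c) supports Dempsey's conclusion that a random sample is indispensable. Under (A1)–(A3) and the variation conditions, nobody in that sample needs to be tested, and the reasons for seeking a test need not all be recorded.

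### Limitations

Assumption (A3) may fail across variants or after vaccination, and is most plausible for nearby waves within a demographic group. Assumption (A2) may fail if unrecorded motives for testing also affect reported symptoms, and (A1) excludes sensitivity that varies with symptoms. The survey must be representative.

The constants in Section 5 depend on the true model and can be large when risks are small or the waves are similar. Coverage is proved for each fixed model. The random profiles are an idealization, and the estimation theory covers only the setting of Theorem 4.1 with $S=\mathcal X$. We do not address the computation of steps 1 and 2.

### What to collect

Test sites and surveys should use the same symptom questionnaire and release joint tables. The most useful questions separate the infection from other illnesses among people who are equally likely to seek a test.

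## Appendix A. Notation glossary

| Symbol | Meaning |
|---|---|
| $P_t,\ F_t,\ G_t$ | Profile densities of the population, the infected and the uninfected |
| $\mu_t,\ p_t$ | Risk and prevalence |
| $\pi_{yt},\ M_t$ | Testing propensity and relative sampling rate |
| $q_t,\ w_t$ | Rates of testing by recorded result and by true status |
| $\eta,\ \psi,\ r$ | Candidate, weighted prevalence integrand and residual |
| $K,\ m,\ n$ | Numbers of profiles, respondents and tests |

## Appendix B. Identification proofs

Tildes mark a second model that satisfies (A1) and (A2) and has the same rates. Equalities hold almost everywhere on $S$. The three lemmas do not require propensities to be at most one.

Fix a wave and drop its index. By (2.1),
$$\tilde w=Ew,\qquad E=\tilde T^{-1}T=\begin{pmatrix}1-e'&e\\ e'&1-e\end{pmatrix},\qquad \det E=1-e-e'>0 .$$
The matrix has this form because $T$ and $\tilde T$ have unit column sums and positive determinants.

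**Lemma B.1.** *The risk $\tilde\mu$ is a Borel function of $(\pi_0,\mu)$.*

*Proof.* The value $v=\tilde\pi_0$ solves $\tilde w_0/v+\tilde w_1/\tilde H(v)=1$, and the left side is strictly decreasing in $v$. So $\tilde\pi_0$ is the infimum of the positive rationals at which the left side is at most one. Hence $\tilde\pi_0$ and $\tilde\mu=1-\tilde w_0/\tilde\pi_0$ are Borel functions of $\tilde w$. Finally, $\tilde w=Ew$ is a Borel function of $(\pi_0,\mu)$. ∎

**Lemma B.2.** *Let $Z$ be a random vector that is a function of $X$ and determines $\pi_0$. Suppose that, given $Z$, the risk $\mu$ has a density and $\tilde\mu$ is a nonconstant affine function of $\mu$. Write $(1-\tilde\mu,\tilde\mu)^\top=A(Z)(1-\mu,\mu)^\top$ and*
$$\Xi=(\xi_{ij})_{i,j=0,1}=E\,\mathrm{diag}(\pi_0,\pi_1)\,A^{-1}.$$
*Then $\xi_{01}=0$ if and only if $\xi_{10}=0$. Where they are nonzero, $\xi_{00}$ and $\det\Xi$ take only countably many values.*

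*Proof.* The determinant of $A$ is the slope of the affine function, so $A$ is invertible. We have $\tilde w=\Xi\,(1-\tilde\mu,\tilde\mu)^\top$. With $\tilde o=\tilde\mu/(1-\tilde\mu)$, this reads
$$\tilde\pi_0=\xi_{00}+\xi_{01}\tilde o,\qquad \tilde\pi_1=\xi_{11}+\xi_{10}/\tilde o .$$
Given $Z$, the matrix $\Xi$ is fixed and $\tilde o$ has a density. If exactly one off-diagonal entry vanished, one propensity would be constant and the other would not. This contradicts (A2).

If neither vanishes, $\tilde\pi_0$ has a density given $Z$. Therefore
$$\tilde H(v)=\xi_{11}+\frac{\xi_{01}\xi_{10}}{v-\xi_{00}}$$
on a set of positive Lebesgue measure. The sets belonging to two distinct triples $(\xi_{00},\xi_{11},\xi_{01}\xi_{10})$ share at most two points. A family of sets of positive measure with null pairwise intersections is countable. So only countably many triples occur, and each determines $\xi_{00}$ and $\det\Xi$. ∎

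**Lemma B.3.** *Assume (V1) and (V2), and put $g_t=\tilde\mu_t/\mu_t$. If $g_1=\lambda g_2$ for a constant $\lambda$, then $\widetilde{FP}_t=FP_t$ and $g_t=1-e_tM_t$, with $e_t$ as in Theorem 4.1.*

*Proof.* Condition on $U$. By Lemma B.1, $g_1$ is a function of $\mu_1$ and $g_2$ is a function of $\mu_2$. On every open rectangle inside the set in (V1), the identity $g_1=\lambda g_2$ and Fubini's theorem make both functions almost everywhere constant. Overlapping rectangles give the same constant, and the set is connected. Hence $g_t$ is a function of $U$.

Fix a wave and apply Lemma B.2 with $Z=U$. Here
$$A=\begin{pmatrix}1&1-g\\0&g\end{pmatrix},\qquad \xi_{00}=(1-e')\pi_0,\qquad \xi_{10}=e'\pi_0 .$$
If $e'\ne0$, then $(1-e')\pi_0$ takes countably many values, so (V2) forces $e'=1$. But then $e=-\det E<0$ and $\tilde w_0=ew_1<0$, which is impossible. So $e'=0$.

It follows that $\xi_{10}=0$, and hence
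$$0=\xi_{01}=\{(g-1)\pi_0+e\pi_1\}/g .$$
Thus $g=1-eM$. The first column of $T=\tilde TE$ gives $\widetilde{FP}=FP$. The second gives $FN=(1-FP)e+\widetilde{FN}(1-e)$, which is the stated formula for $e$. ∎

### B.1. Proof of Theorem 4.1

Since both models satisfy (A3), $g_t=(\tilde p_t/p_t)\tilde F_1/F_1$. So $g_1=\lambda g_2$, and Lemma B.3 proves (a).

Under either hypothesis of (b), equation (4.1) forces $e_1=e_2=0$ and $\lambda=1$. Then $E$ is the identity and $\tilde\mu_t=\mu_t$ on $S$, which proves (b).

For (c), take a nontrivial relation $a_0+a_1M_1+a_2M_2=0$. For small $\tau\ne0$ put
$$\lambda=1+\tau a_0,\qquad e_1=\tau a_1,\qquad e_2=-\tau a_2/\lambda .$$
Then $1-e_1M_1=\lambda(1-e_2M_2)$. At each wave keep $P$, $FP$ and $\pi_0$, and set
$$\tilde\mu=(1-eM)\mu,\qquad \frac1{\tilde\pi_1}=\frac{1/\pi_1-e/\pi_0}{1-e},\qquad \widetilde{FN}=\frac{FN-e(1-FP)}{1-e}.$$
Direct calculation gives $\tilde w=(w_0+ew_1,\,(1-e)w_1)^\top$ and $\tilde T\tilde w=Tw$. For small $\tau$ all probabilities lie in $(0,1)$, apart from the unchanged $FP$. Also, $1/H(v)-e/v$ is strictly decreasing on a compact interval containing the range of $\pi_0$. So (A1)–(A3) hold. At least one $e_t$ is nonzero, and for that wave $\tilde p_t-p_t=-e_t\int M_t\mu_tP_t\,d\nu\ne0$. ∎

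### B.2. Proof of Theorem 4.2

Because $P_1\ne P_2$, we have $\tilde p_1\ne\tilde p_2$. So $\tilde F_1$ is a linear combination of $P_1,P_2$, and hence of $F_1,G_1$. Dividing by $P_1$ shows that $\tilde\mu_1$ is one fixed affine function of $\mu_1$ on all of $\mathcal X$. It is nonconstant, since otherwise $\tilde F_1=\tilde G_1$ and $P_1=P_2$.

Apply Lemma B.2 at the first wave, with $Z=\pi_0$ and constant $A$. The determinant $\det\Xi=\pi_0H(\pi_0)\det E/\det A$ is strictly monotone in $\pi_0$, so its law has no atoms. Hence $\Xi$ is diagonal almost everywhere on $S$.

If $M$ is nonconstant, choose two nonproportional values $D,D'$ of $\mathrm{diag}(\pi_0,\pi_1)$, with diagonal $\Xi,\Xi'$. Then $\Xi\Xi'^{-1}=E\,DD'^{-1}E^{-1}$ is diagonal with distinct eigenvalues. The columns of $E$ are its eigenvectors, so they are multiples of coordinate vectors. Unit column sums and a positive determinant make $E$ the identity. If the error rates are known, this holds from the start.

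Now $A=\Xi^{-1}D$ is diagonal with unit column sums, so it too is the identity. Thus $\tilde\mu_1=\mu_1$ on $\mathcal X$, which identifies $p_1,F_1,G_1$. Since $F_1\ne G_1$, the density $P_2$ identifies $p_2$. ∎

## Appendix C. Derivation of the error bound

Constants $C$ may change from line to line. They depend only on $s$, $B$ and the model from which the profiles are drawn. Unless stated otherwise, claims about $\nu_K$ hold with probability tending to one.

Let $\Theta$ be defined like the admissible set, but with $T_t^{-1}q_t\ge1/(2B)$ on the whole support of the rates under $\nu$. The sampled rates become dense in this compact support, so every admissible candidate lies in $\Theta$. The constraints on the error rates are linear inequalities, so $\Theta$ is convex. The roots of (5.1) lie in a fixed compact interval. With links restricted to that interval, $\Theta$ is compact in $C^1$.

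For $\delta=(\delta h_1,\delta h_2,\delta\theta)$, put
$$\|\delta\|^2=|\delta\theta|^2+\sum_t\int_{\mathcal I_t}(\delta h_t)^2,\qquad |\delta|_0=|\delta\theta|+\sum_t|\delta h_t(u_t)|,\qquad |\delta|_1=\sum_t|\delta h_t'(u_t)| ,$$
where $u_t=u_t(x)$ is the true value. Define
$$R(\delta)=r(z;\eta_0+\delta)-r(z;\eta_0)=\log g_1-\log g_2-\delta c ,$$
where $g_t$ is the ratio of implied to true risk. As a function of $(x,\delta)$, this does not depend on $K$. A dot denotes a derivative in $\eta$, and $L\delta=\dot r(z;\eta_0)\delta$.

### C.1. The linearized problem

Fix a wave. Put $o=\mu/(1-\mu)$, $k=\{1+h'(u)\}/\{1-h'(u)\}$ and $(d_0,d_1)=(\delta FP,\delta FN)/(1-FP-FN)$. Differentiating $Tw=q$ gives $\dot w_1=-\dot w_0=d_1w_1-d_0w_0$. Next differentiate
$$\log w_1=\log\mu+u+h(u),\qquad \log w_0=\log(1-\mu)+u-h(u),$$
and subtract $k$ times the second equation from the first. Since $w_1/w_0=Mo$, the derivative of $\log\mu$ in direction $\delta$ is
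$$d_1M+\frac{\zeta-d_0/(Mo)}{1+ko},\qquad \zeta=d_1(1-M)-kd_0-(1+k)\,\delta h(u). \tag{C.1}$$

Given $U$, the variable $L\delta$ is therefore a linear combination of the five functions
$$1,\qquad \frac1{1+k_to_t},\qquad \frac1{o_t(1+k_to_t)}\qquad(t=1,2).$$
Up to sign, its coefficients are $d_{11}M_1-d_{12}M_2-\delta c$, $\zeta_t$ and $d_{0t}/M_t$.

These five functions of $(\mu_1,\mu_2)$ are analytic and linearly independent. Their combinations with unit coefficient vector, for $k_1,k_2$ in a compact subset of $(0,\infty)$, form a compact family of nonzero analytic functions on a square containing the risks. The area on which such a combination has absolute value below $a$ thus tends to zero uniformly as $a\to0$.

The conditional density is bounded, so $\mathbb E\{(L\delta)^2\mid U\}$ is at least a positive constant times the sum of the squared coefficients. Now integrate over $U$. By (C4), the first coefficient controls $d_{11},d_{12},\delta c$. The others then control $d_{0t}$ and, by (C2), $\delta h_t$. Hence
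$$\|\delta\|^2\le C\int(L\delta)^2\,d\nu . \tag{C.2}$$

### C.2. The remainder

Let $\eta_0+\delta\in\Theta$, and let $\eta'$ lie on the segment from $\eta_0$ to $\eta_0+\delta$. Let $|z'-z|\le\varepsilon$ for a small $\varepsilon\ge0$, and put $\Delta=\varepsilon+|\delta|_0$.

The true $u$ satisfies (5.1) for $(z',\eta')$ up to an error $C\Delta$. The logarithm of the left side of (5.1) has derivative at most $-1/B$. So the new root $u'$ has $|u'-u|\le C\Delta$.

The links have Lipschitz derivatives. In (C.1), therefore, $o$, $M$ and $1-FP-FN$ change by at most $C\Delta$, the ratio $k$ changes by at most $C(\Delta+|\delta|_1)$, and $\delta h(u)$ changes by at most $C\Delta(\Delta+|\delta|_1)$. Integrating along the segment gives
$$\big|r(z';\eta_0+\delta)-r(z';\eta_0)-L\delta\big|\le C\Delta(\Delta+|\delta|_1). \tag{C.3}$$
The same bound holds for $\psi$, with $\dot\psi(z;\eta_0)\delta$ in place of $L\delta$.

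On a subinterval of $\mathcal I_t$ of length $\ell$, Taylor approximation and the equivalence of norms on polynomials give $|\delta h_t|+|\delta h_t'|\le C(\ell^{-3/2}\|\delta\|+\ell^{s-1})$. Optimizing over $\ell$,
$$\sup_x\,(|\delta|_0+|\delta|_1)\le C\|\delta\|^{\vartheta},\qquad \vartheta=\frac{2s-2}{2s+1}. \tag{C.4}$$

### C.3. Passing to $K$ profiles

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose every $f$ in a function space of dimension $N$ satisfies $\sup f^2\le Q\int f^2d\nu$. Then, with probability at least $1-2N\exp\{-K/(10Q)\}$, every such $f$ has
$$\tfrac12\int f^2d\nu\le\|f\|_K^2\le\tfrac32\int f^2d\nu .$$

Let $\mathcal V$ be the space of directions whose link components are polynomials of degree below $s$ on each of $J$ equal subintervals of $\mathcal I_t$. On $\mathcal V$ we have $\sup_x|\delta|_0^2\le CJ\|\delta\|^2$. By (C.2) and (C2), the inequality applies to the spaces $\{L\delta\}$ and $\{\delta h_t(u_t)\}$, with $N,Q\le CJ$. Taking $J$ to be a small multiple of $K/\log K$ gives
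$$\|\delta\|\le C\|L\delta\|_K,\qquad \big\||\delta|_0\big\|_K\le C\|\delta\|\qquad(\delta\in\mathcal V). \tag{C.5}$$
If $\eta_0+\delta\in\Theta$, then $\delta$ is uniformly within $C\rho_K$ of an element of $\mathcal V$, in the sense of $|\cdot|_0$. For such $\delta$,
$$\|\delta\|\le C(\|L\delta\|_K+\rho_K),\qquad \big\||\delta|_0\big\|_K\le C(\|\delta\|+\rho_K). \tag{C.6}$$

### C.4. Proof of Theorem 5.1

*Upper bound.* If $R(\delta)=0$ almost everywhere under $\nu$, then $g_1=\exp(\delta c)\,g_2$. Lemma B.3 and (C4) give $\delta\theta=0$ and equal risks. The propensities are then equal, so $\|\delta\|=0$.

By compactness, $\|\delta\|$ is small whenever $\int R(\delta)^2d\nu$ is small. The functions $R(\delta)^2$ are totally bounded in the supremum norm, so they obey a uniform law of large numbers. Hence for every $a>0$ there is $a'>0$ such that $\|R(\delta)\|_K\le a'$ implies $\|\delta\|\le a$. In that case (C.3) with $\varepsilon=0$, (C.4) and (C.6) give
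$$\|\delta\|\le C(\|R(\delta)\|_K+\rho_K)+Ca^\vartheta(\|\delta\|+\rho_K).$$
Choose $a$ with $Ca^\vartheta\le1/2$. Then
$$\|\delta\|\le C(\|R(\delta)\|_K+\rho_K). \tag{C.7}$$
Since $\Theta$ is bounded, (C.7) also holds when $\|R(\delta)\|_K>a'$, after enlarging $C$.

Now $r(z;\eta_0)=\log(F_1/F_2)$ and $|\psi(z;\eta)-\psi(z;\eta_0)|\le C|\delta|_0$. So (C.6) and (C.7) prove (5.2), and hence $W_K=O_p(\rho_K)$.

*Lower bound.* Fix a small $a>0$. Call a profile *isolated* if, at both waves, its value of $u_t$ is more than $a/K$ from that of every other profile. A given profile fails to be isolated with probability at most $Ca$. By Markov's inequality, at least half are isolated with probability at least $1-2Ca$.

At each isolated profile multiply both risks by $1+\tau$, keeping $w_t$ fixed. This preserves the data and (A3). It moves the point $(u_t,h_t(u_t))$ by at most $C\tau$.

To make $h_t$ pass through each new point, add a smooth bump centered there, with half-width $a/(3K)$ and height $O(\tau)$. Let $\tau$ be a sufficiently small multiple of $(a/K)^s$. The bumps then have disjoint supports and miss all other profiles. Their derivatives up to order $s$ are small, so by (C3) the new candidate is admissible. It has $r=0$, and its prevalence exceeds $p_1$ by at least $\tau/C$. Since $a$ is arbitrary, $K^{-s}/W_K=O_p(1)$. ∎

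## Appendix D. Asymptotic derivations

We prove Theorem 5.2. The two restrictions on $\kappa$ make $\rho_K$ and $\varepsilon^{1+\vartheta}$ smaller than $m^{-1/2}$ by a power of $m$. The bounds below hold with probability tending to one.

*The candidate set.* Bernstein's inequality gives
$$\max|\hat z-z|=O_p\{(K\log m/m)^{1/2}\}=o_p(\varepsilon).$$
The map $r$ is Lipschitz in $z$, uniformly over $\Theta$. With (C3), this gives $\eta_0\in\hat{\mathcal E}\subset\Theta$, and $\|R(\delta)\|_K\le C\varepsilon$ whenever $\eta_0+\delta\in\hat{\mathcal E}$. For such $\delta$, (C.7), (C.6) and (C.4) yield
$$\|\Delta\|_K\le C\varepsilon,\qquad \sup_x(\Delta+|\delta|_1)\le C\varepsilon^\vartheta .$$
By (C.3) and the Cauchy–Schwarz inequality, for $z'=z$ or $z'=\hat z$ and for every $\omega$,
$$\int\{\Phi_\omega(z';\eta_0+\delta)-\Phi_\omega(z';\eta_0)\}\,d\nu_K=\Lambda_\omega(\delta)+O\{(1+\|\omega\|_K)\varepsilon^{1+\vartheta}\}, \tag{D.1}$$
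where $\Lambda_\omega(\delta)=\int\{\dot\psi(z;\eta_0)\delta-\omega L\delta\}\,d\nu_K$.

*The weights.* By (C.5), $|\int\dot\psi(z;\eta_0)\delta\,d\nu_K|\le C\|L\delta\|_K$ on $\mathcal V$. The Riesz representation theorem gives $\omega_0$ with $\|\omega_0\|_K\le C$ and $\Lambda_{\omega_0}=0$ on $\mathcal V$. Approximating $\delta$ from $\mathcal V$ shows that $|\Lambda_{\omega_0}(\delta)|\le C\rho_K$ whenever $\eta_0+\delta\in\Theta$. By (D.1), $\omega_0$ satisfies (5.3). Therefore $\hat\omega$ exists and $\|\hat\omega\|_K\le C$.

*The bias.* Apply (D.1) with $\omega=\hat\omega$ and $\delta=\hat\eta-\eta_0$, first at $z'=\hat z$. Its left side is $o(m^{-1/2})$ by (5.3), because $\eta_0\in\hat{\mathcal E}$. So $\Lambda_{\hat\omega}(\delta)=o(m^{-1/2})$. Now apply (D.1) at $z'=z$. Since $r(z;\eta_0)=0$,
$$\int\Phi_{\hat\omega}(z;\hat\eta)\,d\nu_K=p_1+o(m^{-1/2}).$$
The gradients of $\psi$ and $r$ in $z$ are Lipschitz, because the links have Lipschitz derivatives. Expanding about $\hat z$, with integrated remainder $O(\varepsilon^2)$, gives
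$$\hat p_1-p_1=\int\nabla_z\Phi_{\hat\omega}(\hat z;\hat\eta)^\top(\check z-z)\,d\nu_K+o(m^{-1/2}). \tag{D.2}$$

*The variance.* Condition on the profiles and the first half of the data. The integral in (D.2) is a sum of four independent centered sample means. The summands have second moments at most $C(1+\|\hat\omega\|_K^2)$, so the total variance $\sigma^2$ is $O(1/m)$. This proves the rate.

Replacing $z$ by $\hat z$ in the variance changes $m\sigma^2$ by $O(\varepsilon)$. Hence
$$m\hat\sigma^2=\max\{m\sigma^2,\ p_1(1-p_1)\}+o_p(1),$$
which is bounded above and away from zero. This gives the length of the interval.

Finally, the summands are bounded by $C(1+\max|\hat\omega|)\le C\sqrt K=o(\sqrt m)$. Along any subsequence on which $m\sigma^2$ has a positive limit, Lindeberg's theorem gives limiting coverage of at least 95%. Along any subsequence on which $m\sigma^2\to0$, Chebyshev's inequality gives limiting coverage one. Averaging over the conditioning completes the proof. ∎
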